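# Relative Error Low-Rank Approximation of Tensor Products in Time Polynomial in the Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial time approximation scheme for the best rank-$k$ (CP) approximation of a tensor of arbitrary order $q$. The input is any vector in the column span of a $q$-fold column-wise tensor product of matrices, which covers sparse tensors and CP decompositions with many terms. The output has rank at most $k$ and relative error $1+\epsilon$. The runtime is $\mathrm{poly}(qk/\epsilon)$ times the input size, up to logarithms, plus $q^{\mathrm{poly}(k/\epsilon)}$. Earlier $(1+\epsilon)$-approximation algorithms for this problem need time exponential in $q$, even for $k=2$. We assume nothing about conditioning, noise level or the existence of an optimal solution. The main ingredient is that a tensor product matrix with $k$ independent columns is spectrally approximated, up to column scaling and a factor polynomial in $q$, by the product of only $k^2$ of its factors. This lets us run a dynamic program over Gram matrices with polynomially many symbolic states. The method extends to tensor trains and to Nyström approximation with freely chosen landmarks.

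## 1. Introduction

Tensors of high order are too large to write down, so they are stored in factored form. Given $X^{(1)},\ldots,X^{(q)}\in\mathbb R^{d\times n}$, let $\Phi=X^{(1)}\otimes\cdots\otimes X^{(q)}\in\mathbb R^{d^q\times n}$ be their column-wise tensor product. A vector $A=\Phi v$ is then a sum of $n$ rank-one tensors. Sparse tensors, predictors for product kernels, and separated representations of multivariate functions (Beylkin & Mohlenkamp, 2005) all have this form.

Linear problems on $\Phi$ can be solved in time polynomial in $q$. Ahle et al. (2020) showed this by sketching. Woodruff & Zandieh (2022) showed that the rows of $\Phi$ can even be sampled by their leverage scores in input sparsity time. A principal use of such samplers is the inner step of alternating least squares, a heuristic for fitting a tensor product matrix with few columns to data. For the fitting problem itself, worst-case algorithms have remained exponential in $q$.

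This paper treats the fitting problem. Let $\mathrm{OPT}_k(A)$ be the infimum of $\|A-T\|_F$ over all sums $T$ of at most $k$ rank-one tensors. Given $A=\Phi v$, we want $Y^{(1)},\ldots,Y^{(q)}\in\mathbb R^{d\times k}$ and $\beta\in\mathbb R^k$ such that

$$\Big\|A-\big(Y^{(1)}\otimes\cdots\otimes Y^{(q)}\big)\beta\Big\|_F^2\le(1+\epsilon)\,\mathrm{OPT}_k(A)^2+\delta. \tag{1}$$

The term $\delta>0$ is needed only because the infimum can be zero without being attained (de Silva & Lim, 2008). Our runtimes do not depend on $\delta$.

### 1.1 Our Main Results

- Song, Woodruff & Zhong (2019) achieve (1) in a runtime that contains the term $\exp(O(qk^2/\epsilon))$. Their bicriteria algorithm returns rank $O((k/\epsilon)^{q-1})$. Mahankali, Woodruff & Zhang (2024) obtained polynomial dependence on $q$ for bicriteria tensor train approximation, but their bounds for CP approximation remain exponential. Already for $k=2$, this leaves the following question.

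  *For fixed $k$ and $\epsilon$, can (1) be achieved in time polynomial in the order $q$?*

  Theorem 4.7 shows that it can, in time
  $$\widetilde O\Big(\mathrm{poly}(q,k,\epsilon^{-1})\cdot\Big(n+d+\sum_{j}\mathrm{nnz}\big(X^{(j)}\big)\Big)\Big)+q^{\mathrm{poly}(k/\epsilon)}.$$
  So the $q$ in the exponent becomes $\log q$, with no increase in rank. Theorem 4.8 is a deterministic version that accepts any tensor train as input. It also estimates $\mathrm{OPT}_k(A)$ to relative error, and hence decides whether $A$ has border rank at most $k$.

- For approximation by a tensor train of rank $k$, the TT-SVD algorithm loses a factor $\sqrt{q-1}$ (Oseledets, 2011). Mahankali et al. (2024) reach $1+\epsilon$ either with rank $\widetilde O(qk/\epsilon)$, or with rank $k$ in time $\exp(\widetilde O(q^2k^2/\epsilon))$.

  *Can one keep rank $k$, relative error $1+\epsilon$, and runtime polynomial in $q$ all at once?*

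  Theorem 5.1 does so for fixed $k$ and $\epsilon$. Our preprocessing step alone is polynomial in all parameters. It gives rank $O(k/\epsilon)$ with error $1+\epsilon$, or rank $k$ with error $\sqrt{k+1}$, for every $q$ (Corollary 5.2).

- For the kernel matrix $\Phi^\top\Phi$, we find $k$ landmarks whose Nyström approximation is within $1+\epsilon$ of the best in trace norm (Corollary 5.3). The comparison is against all landmarks, whether or not they are data points.

### 1.2 Our Techniques

- We first replace $A$ by a tensor train of rank $O(k/\epsilon^2)$ that preserves the cost of every rank-$k$ solution (Section 3). We sweep through the modes as in TT-SVD, but shrink the singular values as in Frequent Directions (Liberty, 2013; Ghashami et al., 2016). Each discarded piece then has large stable rank, so the losses from different modes do not accumulate.

- The error of a solution is determined by a recursion on small Gram matrices, with one step per mode. The recursion is monotone in the Loewner order, so it suffices to track spectral approximations. The obstacle is that these matrices can be arbitrarily ill-conditioned, because the error may be tiny and the terms of the solution may nearly cancel. No finite net approximates all of them.

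- We show that $k^2$ modes account for all of this ill-conditioning, up to a factor $q^{\mathrm{poly}(k)}$ (Section 4.1). We enumerate these modes and treat the solution's factors on them as unknowns $\theta$. Every Gram matrix in the recursion then lies near a point of a polynomial-size net that depends on $\theta$ (Section 4.2). The number of unknowns does not depend on $q$, so we can run the dynamic program for all $\theta$ at once (Section 4.3).

### 1.3 Related Work

Leverage score sampling accelerates each step of alternating least squares (Cheng et al., 2016; Larsen & Kolda, 2022; Malik, 2022), but does not control the point that the iteration reaches. Song et al. (2019) obtain global guarantees by reducing to a polynomial system. We use the same solvers. Their number of unknowns grows with $q$ and ours does not.

When $A$ has rank exactly $k$, a decomposition can be found in polynomial time for fixed $k$ (Bhargava et al., 2021), and in fixed-parameter time (Peleg et al., 2024). These algorithms require noiseless input. Our Theorem 4.1 is a quantitative form of rank concentration, an idea from identity testing (Agrawal et al., 2013; Forbes et al., 2014).

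In quantum learning, Bakshi et al. (2025) find the closest product state, which is the case $k=1$, in time $q^{\mathrm{poly}(1/\epsilon)}$. Cedillo Vayson de Pradenne & Cotler (2026) treat matrix product states, and superpositions that satisfy a noninterference constraint. They also begin by compressing the input while preserving its overlaps with low-rank comparators. Both works bound the error additively. Dynamic programming over fixed nets was applied to matrix product states by Schuch & Cirac (2010) and Aharonov et al. (2010), again with additive error.

## 2. Preliminaries

We assume $q\ge2$ and write $[q]=\{1,\ldots,q\}$. The operator norm is $\|\cdot\|$. The symbols $\circ$, $\times$ and $\oplus$ denote the entrywise product, the Kronecker product and the block diagonal sum. The notation $\widetilde O$ hides factors polylogarithmic in $ndqk/\epsilon$. We count exact real operations, including the extraction of real roots of univariate polynomials, as an exact SVD also requires.

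**Definition 2.1 (Tensor product and CP rank).** For matrices $Y^{(1)},\ldots,Y^{(q)}$ with $k$ columns, the $a$-th column of $Y^{(1)}\otimes\cdots\otimes Y^{(q)}$ is the tensor product of their $a$-th columns. A tensor has CP rank at most $k$ if it lies in the column span of such a matrix.

**Definition 2.2 (Tensor train).** For $A\in\mathbb R^{d^q}$, let $A^{\langle j\rangle}\in\mathbb R^{d^j\times d^{q-j}}$ be the unfolding whose rows are indexed by the first $j$ modes. The TT rank of $A$ is $\max_j\operatorname{rank}A^{\langle j\rangle}$. A tensor of TT rank at most $r$ is stored as
$$A_{i_1,\ldots,i_q}=a\,W_{q,i_q}\cdots W_{1,i_1},$$
where $a\in\mathbb R$, $W_{j,i}\in\mathbb R^{r_j\times r_{j-1}}$, $r_j\le r$ and $r_0=r_q=1$.

A tensor of CP rank $k$ has TT rank at most $k$ in every ordering of its modes. After a sweep of QR factorizations (Oseledets, 2011), we may assume
$$\sum_{i\in[d]}W_{j,i}W_{j,i}^\top=I_{r_j}\qquad\text{for all } j. \tag{2}$$
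Let $A_j\in\mathbb R^{d^{q-j}\times r_j}$ have rows $a\,W_{q,i_q}\cdots W_{j+1,i_{j+1}}$. Then $A_0=A$, and $A^{\langle j\rangle}=L_jA_j^\top$ for a matrix $L_j$ with orthonormal columns.

For a PSD matrix $K$, the statistical dimension is $s_\lambda(K)=\operatorname{tr}(K(K+\lambda I)^{-1})$, with $s_0(K)=\operatorname{rank}K$.

**Lemma 2.3 (PolySketch; Ahle et al., 2020, Theorem 3).** *For all $p,d,N$ and $\mu\ge1$ there is a random $S\in\mathbb R^{m\times d^p}$ with $m=\widetilde O(p^4\mu)$ that has the following property. For any $M\in\mathbb R^{N\times d^p}$ and $\lambda\ge0$ with $s_\lambda(MM^\top)\le\mu$, with probability $1-1/\mathrm{poly}(N)$,*
$$\tfrac12(MM^\top+\lambda I)\preceq MS^\top SM^\top+\lambda I\preceq\tfrac32(MM^\top+\lambda I).$$
*The vector $S(u_1\otimes\cdots\otimes u_p)$ can be computed in time $\widetilde O(pm+p^5\sum_j\mathrm{nnz}(u_j))$.*

Ahle et al. state the runtime for equal factors. Their algorithm sketches each factor separately, so the bound also holds for distinct factors.

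**Lemma 2.4 (Renegar, 1992; Basu, Pollack & Roy, 1996).** *Consider $s$ real polynomials of degree at most $D\ge2$.*

1. *If they have $t$ variables, one can list all their realizable sign patterns, each with a point realizing it, in time $(sD)^{O(t)}$.*
2. *Suppose a conjunction of sign conditions on them has $u$ existentially quantified variables and $t$ free variables. One can compute an equivalent quantifier-free formula in time $(sD)^{O((u+1)(t+1))}$.*

## 3. Compressing the Input to Constant Rank

We need a tensor analogue of the cost-preserving sketches of Cohen et al. (2015).

**Definition 3.1 (Surrogate).** A tensor $\widetilde A$ is an $(\epsilon,k)$-surrogate for $A$ if the offset $c=\|A\|_F^2-\|\widetilde A\|_F^2$ is nonnegative and
$$\|\widetilde A-T\|_F^2+c\in(1\pm\epsilon)\,\|A-T\|_F^2$$
for every $T$ of TT rank at most $k$.

---

**Algorithm 1: Shrink**

**Input:** $A\in\mathbb R^{d^q}$ and an integer $\ell\ge2$.

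1. Set $\mathcal P_0\gets[1]$.
2. For $j=1,\ldots,q-1$:
   - Let $M_j=(\mathcal P_{j-1}\times I_d)A^{\langle j\rangle}$, represented implicitly.
   - In the *exact* version, set $\widetilde M_j\gets M_j$. In the *sketched* version, set $\widetilde M_j\gets M_jS_j^\top$ for a fresh PolySketch $S_j$ with $\mu=2\ell$.
   - Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\widetilde M_j$, padded with zeros, and let $u_i$ be its left singular vectors.
   - Let $P_j$ have the rows $\sqrt{1-\sigma_\ell^2/\sigma_i^2}\;u_i^\top$ for all $i$ with $\sigma_i>\sigma_\ell$. If there is no such $i$, let $P_j$ be one zero row.
   - Set $\mathcal P_j\gets P_j(\mathcal P_{j-1}\times I_d)$.
3. Return the tensor train $\widetilde A$ with $\widetilde A^{\langle q-1\rangle}=\mathcal P_{q-1}^\top\mathcal P_{q-1}A^{\langle q-1\rangle}$.

---

**Lemma 3.2.** *The output of Algorithm 1 has TT rank less than $\ell$. For $\epsilon\in(0,1)$ and $\ell=\lceil20k/\epsilon^2\rceil$, the following hold.*

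1. *The exact version returns an $(\epsilon,k)$-surrogate. On a tensor train of rank $n$ it takes time $\mathrm{poly}(n,d,q,\ell)$.*
2. *The sketched version returns an $(\epsilon,k)$-surrogate with probability at least $9/10$. On $A=\Phi v$ it takes time $\widetilde O\big(\mathrm{poly}(q,\ell)\,(n+d+\sum_j\mathrm{nnz}(X^{(j)}))\big)$.*

The proof is in Appendix A.

## 4. CP Approximation of High-Order Tensors

### 4.1 A Few Factors Carry the Volume

Let $Y^{(1)},\ldots,Y^{(q)}$ each have $k$ columns of unit norm. For $S\subseteq[q]$, put
$$\Psi_S=\bigotimes_{j\in S}Y^{(j)},\qquad V(S)=\det(\Psi_S^\top\Psi_S),$$
with $\Psi_\emptyset=\mathbf 1^\top$. The Gram matrix of $\Psi_S$ is the entrywise product of the Gram matrices of its factors. Oppenheim's inequality states that $\det(G\circ G')\ge\det G\cdot\prod_aG'_{aa}$ for PSD matrices (Horn & Johnson, 2013). Hence $V$ is monotone under inclusion. The next theorem is an approximate converse.

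**Theorem 4.1.** *Let $\Lambda=(k+1)^{12k^4(1+\lceil\log_2q\rceil)}=q^{\mathrm{poly}(k)}$. There is a set $C\subseteq[q]$ of size $\min(k^2,q)$ with $V([q])\le\Lambda\,V(C)$.*

The proof is in Appendix B. When $V([q])>0$, Appendix C turns this into a two-sided spectral bound between $\Psi_C$ and a column rescaling of $\Psi_{[q]}$, with no ridge term. Some polynomial loss in $q$ is necessary. If every factor has two columns at a tiny angle $\vartheta$, then $V(S)\approx|S|\vartheta^2$.

We will move the modes in $C$ to the end. Put $p=q-\min(k^2,q)$.

**Definition 4.2 (Anchored tensor).** A tensor $T$ is $k$-anchored if it lies in the column span of some $\Psi_{[q]}$ as above with $0<V([q])\le\Lambda\,V(\{p+1,\ldots,q\})$.

### 4.2 Gram Matrices as States

Fix a tensor train $A$ of rank at most $r$ that satisfies (2). For any factors $Y^{(j)}\in\mathbb R^{d\times k}$, define
$$\Psi_j=Y^{(j+1)}\otimes\cdots\otimes Y^{(q)},\qquad\Gamma_j=[A_j\ \ \Psi_j]^\top[A_j\ \ \Psi_j].$$
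The rows of $[A_{j-1}\ \ \Psi_{j-1}]$ with $i_j=i$ form the matrix $[A_j\ \ \Psi_j]B_i$, where $B_i=W_{j,i}\oplus\operatorname{diag}(Y^{(j)}_{i,\star})$. Therefore
$$\Gamma_{j-1}=\mathcal T_{j,Y^{(j)}}(\Gamma_j):=\sum_{i\in[d]}B_i^\top\Gamma_jB_i,\qquad\|A-\Psi_0\beta\|_F^2=\binom{1}{-\beta}^{\!\top}\Gamma_0\binom{1}{-\beta}. \tag{3}$$
Each map $\mathcal T_{j,Y}$ is linear and preserves the Loewner order.

To approximate $\Gamma_j$, it is enough to preserve the column span of $\Psi_j$, because the columns of $A_j$ are close to that span.

**Definition 4.3 (Faithful sketch).** A matrix $N$ is a $\kappa$-faithful sketch of $[A_j\ \ \Psi_j]$ if $N=\mathcal L\,[A_j\ \ \Psi_j]$, where $\|\mathcal L\|\le1$ and $\|z\|_2^2\le\kappa\|\mathcal Lz\|_2^2$ for all $z$ in the column span of $\Psi_j$.

Write $J=I_{r_j}\oplus0$ for the identity on the coordinates that belong to $A_j$.

**Lemma 4.4.** *Suppose $\|A-T\|_F^2\le\lambda$, and the rows of $T^{\langle j\rangle}$ lie in the column span of $\Psi_j$. If $\kappa\ge1$ and $N$ is a $\kappa$-faithful sketch of $[A_j\ \ \Psi_j]$, then*
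$$N^\top N+\lambda J\ \preceq\ \Gamma_j+\lambda J\ \preceq\ 6\kappa\,(N^\top N+\lambda J).$$

Let $\theta$ be the vector of the at most $dk^3$ entries of $Y^{(p+1)},\ldots,Y^{(q)}$. It determines $\Psi_p=\Psi_p(\theta)$ and $\Gamma_p=\Gamma_p(\theta)$. The next lemma shows that $\theta$ also determines a faithful sketch at every other level, up to a choice from a short list.

**Lemma 4.5.** *Let $\kappa=(4k)^{2k}\Lambda$. In time $\mathrm{poly}(q)\cdot2^{\mathrm{poly}(k,r,d)}$ one can compute from $A$ lists $\mathcal N_0,\ldots,\mathcal N_p$ with the following properties.*

1. *Each list has $(2kr)^{O(r^2)}$ matrices, whose entries are polynomials in $\theta$ of degree at most $k^2$.*
2. *Every $k$-anchored $T$ has a factorization $T=\Psi_0\beta$ such that, for each $j\le p$, the matrix $\Psi_j$ has full column rank and $N(\theta)$ is a $\kappa$-faithful sketch of $[A_j\ \ \Psi_j]$ for some $N\in\mathcal N_j$.*

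Both lemmas are proved in Appendix C.

### 4.3 A Symbolic Dynamic Program

---

**Algorithm 2: Search**

**Input:** a tensor train $A$ of rank at most $r$, and parameters $k$, $\epsilon\in(0,1/3]$, $\delta>0$.

1. Compute the lists $\mathcal N_j$ of Lemma 4.5. Set $\eta\gets\epsilon/((q+1)r)$.
2. For $0\le j\le p$, create a vertex at level $j$ for each pair $(N,E)$. Here $N\in\mathcal N_j$, and $E$ is a symmetric matrix of size $r_j+k$ whose entries are multiples of $\eta^2/(r+k)$ in $[-13\kappa,13\kappa]$.
3. For unknowns $\theta$ and $\lambda>0$, attach to this vertex the matrix
$$H=Q^{1/2}EQ^{1/2},\qquad\text{where }Q=N(\theta)^\top N(\theta)+\lambda J.$$
4. Call $(\theta,\lambda)$ *accepted* if one vertex per level can be chosen so that their matrices $H_p,\ldots,H_0$ satisfy:
   - **(start)** $H_p\succeq\Gamma_p(\theta)$;
   - **(step)** for each $j\in[p]$, some $Y\in\mathbb R^{d\times k}$ has $H_{j-1}\succeq\mathcal T_{j,Y}(H_j)$;
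   - **(end)** some $\beta\in\mathbb R^k$ has $\binom{1}{-\beta}^{\top}H_0\binom{1}{-\beta}\le(1+3\epsilon)\lambda$.
5. Compute $\lambda^*\gets\inf\{\lambda:(\theta,\lambda)\text{ is accepted for some }\theta\}$, with $\inf\emptyset=\infty$.
6. Return $\lambda^*$. If it is finite, find an accepted pair with $\lambda<\lambda^*+\delta/2$, and also return the tensor $B=\Psi_0\beta$ formed by $\theta$ and the witnesses in Line 4.

---

**Overview of Algorithm 2.** A vertex is a claimed upper bound on $\Gamma_j$. By Lemma 4.4, the right matrix $Q$ is a preconditioner of quality $q^{\mathrm{poly}(k)}$, so a polynomial-size grid of matrices $E$ refines it to accuracy $1+\eta$. The factor in each step is quantified separately. Only $(\theta,\lambda)$ is shared between levels, which keeps the number of variables independent of $q$.

**Lemma 4.6.** *Algorithm 2 can be implemented deterministically in time $q^{\mathrm{poly}(k,r,d,1/\epsilon)}$. It satisfies $\lambda^*\le\|A-T\|_F^2$ for every $k$-anchored $T$. If $\lambda^*$ is finite, then $B$ has CP rank at most $k$ and $\|A-B\|_F^2\le(1+3\epsilon)\lambda^*+\delta$.*

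The proof is in Appendix D. We now combine Algorithms 1 and 2, trying every choice of the set $C$.

**Theorem 4.7.** *There is an algorithm that takes $X^{(1)},\ldots,X^{(q)}\in\mathbb R^{d\times n}$, $v\in\mathbb R^n$, $k\ge1$, $\epsilon\in(0,1)$ and $\delta>0$, and returns $Y^{(1)},\ldots,Y^{(q)}\in\mathbb R^{d\times k}$ and $\beta\in\mathbb R^k$. With probability at least $9/10$, they satisfy (1) for $A=\big(\bigotimes_jX^{(j)}\big)v$. The runtime is*
$$\widetilde O\Big(\mathrm{poly}(q,k,\epsilon^{-1})\cdot\Big(n+d+\sum_j\mathrm{nnz}\big(X^{(j)}\big)\Big)\Big)+q^{\mathrm{poly}(k/\epsilon)}.$$

**Theorem 4.8.** *If $A$ is given as a tensor train of rank $n$, then (1) can be achieved deterministically in time $\mathrm{poly}(n,d,q,k,\epsilon^{-1})+q^{\mathrm{poly}(k/\epsilon)}$. In the same time one can compute a number between $\mathrm{OPT}_k(A)^2$ and $(1+\epsilon)\mathrm{OPT}_k(A)^2$. In particular, one can decide whether $\mathrm{OPT}_k(A)=0$, and if it is not, one can achieve (1) with $\delta=0$.*

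Both theorems are proved in Appendix E.

**Remark on the runtime of Theorem 4.7.** Polynomial dependence on $k$ and $1/\epsilon$ should not be expected. Tensor rank and best rank-one approximation are NP-hard already for $q=3$ (Håstad, 1990; Hillar & Lim, 2013). Our gain is in the order. For constant $q$, Song et al. (2019) have a better exponent and a better leading term. We have not optimized the polynomial in our exponent, and we do not analyze finite precision. Whether a runtime of the form $f(k,\epsilon)\cdot\mathrm{poly}(q,n,d)$ is possible remains open.

## 5. Generalization to Tensor Trains and Kernels

Algorithm 2 uses the CP format only through the recursion (3) and the lists of Lemma 4.5. Both have analogues for tensor trains. The results of this section are proved in Appendix F.

**Tensor trains.** Let $\mathrm{OPT}^{\rm TT}_k(A)$ be the distance from $A$ to the tensors of TT rank at most $k$.

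**Theorem 5.1.** *With the input, runtime and success probability of either Theorem 4.7 or Theorem 4.8, one can compute a tensor train $B$ of rank at most $k$ with*
$$\|A-B\|_F^2\le(1+\epsilon)\,\mathrm{OPT}^{\rm TT}_k(A)^2+\delta.$$

**Corollary 5.2.** *For any $r\ge k$, the exact version of Algorithm 1 with $\ell=r+1$ returns a tensor train $\widetilde A$ of rank at most $r$ with*
$$\|A-\widetilde A\|_F^2\le\frac{r+1}{r+1-k}\,\mathrm{OPT}^{\rm TT}_k(A)^2.$$

**Product kernels.** Let $K=\Phi^\top\Phi$. A set of $k$ landmarks is a matrix $\Psi=Y^{(1)}\otimes\cdots\otimes Y^{(q)}$ with $k$ columns. Its Nyström approximation is $K_\Psi=\Phi^\top\Psi(\Psi^\top\Psi)^+\Psi^\top\Phi$ (Williams & Seeger, 2001). The error $\operatorname{tr}(K-K_\Psi)$ is the trace term in the objective for inducing points of Titsias (2009).

**Corollary 5.3.** *With the runtime and success probability of Theorem 4.7, one can find $k$ landmarks $\Psi$ with*
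$$\operatorname{tr}(K-K_\Psi)\le(1+\epsilon)\inf_{\Psi'}\operatorname{tr}(K-K_{\Psi'})+\delta,$$
*where $\Psi'$ ranges over all sets of $k$ landmarks.*

## A. Proof of Lemma 3.2

The output is the tensor train with cores $P_1^\top,\ldots,P_{q-1}^\top$ and $\mathcal P_{q-1}A^{\langle q-1\rangle}$. Each $P_j$ has fewer than $\ell$ rows, which gives the rank bound. Since $\|P_j\|\le1$, we can define $R_j=(I-P_j^\top P_j)^{1/2}$.

**The discarded pieces have large stable rank.** We claim that, for all $j$,
$$\|R_jM_j\|^2\le\frac\rho\ell\,\|R_jM_j\|_F^2, \tag{4}$$
with $\rho=1$ in the exact version and $\rho=5$ in the sketched version.

Drop the index $j$. The singular values of $R\widetilde M$ are $\min(\sigma_i,\sigma_\ell)$, which proves the exact case.

In the sketched case, let $\lambda=\frac1\ell\sum_{i>\ell}\sigma_i(M)^2$, so that $s_\lambda(MM^\top)\le2\ell$. The matrix $M$ is independent of the current sketch. Pad it with zero rows if necessary, so that Lemma 2.3 fails with probability at most $1/(10q)$. When the lemma succeeds,
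$$MM^\top\preceq2\widetilde M\widetilde M^\top+\lambda I,\qquad\widetilde M\widetilde M^\top\preceq\tfrac32MM^\top+\tfrac12\lambda I.$$

The matrix $R$ is the identity on a subspace of codimension less than $\ell$, so $\ell\lambda\le\|RM\|_F^2$. If $\sigma_\ell>0$, the second inequality gives
$$\ell\sigma_\ell^2=\sum_{i\le\ell}\|u_i^\top R\widetilde M\|_2^2\le\tfrac32\|RM\|_F^2+\tfrac12\ell\lambda\le2\|RM\|_F^2.$$
The first inequality then gives $\|RM\|^2\le2\sigma_\ell^2+\lambda\le\frac5\ell\|RM\|_F^2$. A union bound over $j$ proves (4).

**Low-rank tensors barely correlate with the discarded part.** Write $\widetilde A=FA$, where $F=(\mathcal P_{q-1}^\top\mathcal P_{q-1})\times I_d$. Then $0\preceq F\preceq I$, so the offset $c$ is nonnegative. Define the semi-inner product $[Z,Z']=\langle Z,(I-F)Z'\rangle$ and the seminorm $|Z|=[Z,Z]^{1/2}$.

For any tensor $Z$, put $M_j(Z)=(\mathcal P_{j-1}\times I_d)Z^{\langle j\rangle}$. Since $M_{j+1}(Z)$ is a reshaping of $P_jM_j(Z)$, telescoping gives
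$$[Z,Z']=\sum_{j=1}^{q-1}\big\langle R_jM_j(Z),\,R_jM_j(Z')\big\rangle.$$

Let $T$ have TT rank at most $k$, so that each $M_j(T)$ has rank at most $k$. Put $\gamma=\sqrt{\rho k/\ell}$. By (4) and Cauchy–Schwarz,
$$\big|[T,A]\big|\le\sum_j\sqrt k\,\|R_jM_j(T)\|_F\,\|R_jM_j\|\le\gamma\,|T|\,|A|.$$
It follows that
$$\|A-T\|_F^2\ge|A-T|^2\ge|A|^2+|T|^2-2\gamma|A||T|. \tag{5}$$
The right side is at least $2(1-\gamma)|A||T|$. Therefore
$$\Big|\,\|\widetilde A-T\|_F^2+c-\|A-T\|_F^2\,\Big|=2\big|[T,A]\big|\le\frac{\gamma}{1-\gamma}\,\|A-T\|_F^2.$$
Our choice of $\ell$ gives $\gamma\le\epsilon/2$, so $\widetilde A$ is an $(\epsilon,k)$-surrogate.

**Runtime.** The exact version needs only the matrices $M_jM_j^\top$. They are computed in polynomial time by contracting tensor trains.

In the sketched version, maintain $Z_0=v^\top$ and $Z_j=P_j(Z_{j-1}\otimes X^{(j)})$. Then
$$\widetilde M_j=\big(Z_{j-1}\otimes X^{(j)}\big)\Big(S_j\big(X^{(j+1)}\otimes\cdots\otimes X^{(q)}\big)\Big)^\top.$$
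The first factor has at most $\ell\cdot\mathrm{nnz}(X^{(j)})$ nonzeros, and Lemma 2.3 computes the second. The product has at most $\ell d$ rows and $\widetilde O(q^4\ell)$ columns, so its SVD fits in the stated time. The last core is $Z_{q-1}X^{(q)\top}$. ∎

## B. Proof of Theorem 4.1

We use the sign argument of Bang (1951).

**Lemma B.1.** *For unit vectors $y_1,\ldots,y_k$, there is a unit vector $w$ in their span with $|\langle w,y_a\rangle|\ge1/k$ for all $a$.*

*Proof.* Choose signs $s_a$ that maximize the norm of $u=\sum_as_ay_a$. Flipping $s_a$ does not increase the norm, so $s_a\langle u,y_a\rangle\ge1$. Since $\|u\|_2\le k$, the vector $w=u/\|u\|_2$ works. ∎

We first prove a bound whose loss is exponential in the number of factors.

**Lemma B.2.** *For $b$ factors with $k$ unit columns each, $V([b])\le(k+1)^{3k^2b}\,V^*$, where $V^*=\max_{|S|\le k^2}V(S)$.*

*Proof.* Only the Gram matrices of the factors matter. By Lemma B.1 we may therefore assume that each $Y^{(j)}$ has $k$ rows, and that every entry of its first row has absolute value at least $1/k$.

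Let $z_{j,i}\in\mathbb R^k$ be row $i$ of $Y^{(j)}$ divided entrywise by its first row. Then $z_{j,1}=\mathbf 1$ and $\|z_{j,i}\|_\infty\le k$. Let $D_S=\prod_{j\in S}\operatorname{diag}(Y^{(j)}_{1,\star})$. The rows of $\Psi_SD_S^{-1}$ are the entrywise products of one vector $z_{j,i_j}$ for each $j\in S$. Call a product *short* if it has fewer than $k$ factors, all with distinct $j$.

Any vectors $z_1,\ldots,z_k\in\mathbb R^k$ satisfy
$$\big(z_1-z_1(1)\mathbf 1\big)\circ\big(z_2-z_2(2)\mathbf 1\big)\circ\cdots\circ\big(z_k-z_k(k)\mathbf 1\big)=0,$$
because the $a$-th factor vanishes in coordinate $a$. Expanding this identity rewrites a product of at least $k$ of the $z_{j,i}$ as a combination of its proper subproducts. The coefficients have $\ell_1$ norm at most $(k+1)^k$. After at most $b$ rounds, each row of $\Psi_{[b]}D_{[b]}^{-1}$ is a combination of short products, with coefficients of $\ell_1$ norm at most $(k+1)^{kb}$.

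Any $k$ short products together involve a set $S$ of at most $k^2$ factors, and they are all rows of $\Psi_SD_S^{-1}$. By Cauchy–Binet, their determinant has absolute value at most
$$\frac{\sqrt{V(S)}}{|\det D_S|}\le\frac{\sqrt{V^*}}{|\det D_{[b]}|}.$$
By multilinearity, every $k\times k$ minor of $\Psi_{[b]}$ is at most $(k+1)^{k^2b}\sqrt{V^*}$ in absolute value. There are at most $k^{bk}$ minors, and $V([b])$ is the sum of their squares. ∎

**Proof of Theorem 4.1.** Start with $S=[q]$. While $|S|>4k^2$, split $S$ into $4k^2$ blocks, each of size at most $|S|/(2k^2)$. The tensor product over a block is again a matrix with $k$ unit columns, so Lemma B.2 applies with the blocks as factors. It selects at most $k^2$ blocks, and we replace $S$ by their union. This at least halves $|S|$, and it divides $V(S)$ by at most $(k+1)^{12k^4}$.

After at most $\lceil\log_2q\rceil$ rounds we have $|S|\le4k^2$. One more application of Lemma B.2, now to single factors, gives $|S|\le k^2$. Finally, enlarge $S$ to size $\min(k^2,q)$, which does not decrease $V(S)$. ∎

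## C. Proofs of Lemmas 4.4 and 4.5

**Proof of Lemma 4.4.** The first inequality holds because $\|\mathcal L\|\le1$.

For the second, let $z=A_j\alpha+\Psi_j\beta$. We have $A_j\alpha=A^{\langle j\rangle\top}L_j\alpha$, while $T^{\langle j\rangle\top}L_j\alpha$ lies in the column span of $\Psi_j$. Hence $z=z_0+z_1$, where $z_0$ is in that span and $\|z_1\|_2\le\sqrt\lambda\,\|\alpha\|_2$. Therefore
$$\|z\|_2\le\sqrt\kappa\,\|\mathcal Lz_0\|_2+\|z_1\|_2\le\sqrt\kappa\,\|\mathcal Lz\|_2+2\sqrt{\kappa\lambda}\,\|\alpha\|_2.$$
By Cauchy–Schwarz, $\|z\|_2^2\le5\kappa\big(\|\mathcal Lz\|_2^2+\lambda\|\alpha\|_2^2\big)$. Adding $\lambda\|\alpha\|_2^2$ to both sides proves the claim. ∎

**Proof of Lemma 4.5.**

*The lists.* Let $\mathcal N_p=\{[A_p\ \ \Psi_p(\theta)]\}$. For $j<p$ and $\mathbf i=(i_{j+1},\ldots,i_p)$, put $W_{\mathbf i}=W_{p,i_p}\cdots W_{j+1,i_{j+1}}$. For any $w\in\mathbb R^{d^{p-j}}$,
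$$(w^\top\times I)A_j=A_p\sum_{\mathbf i}w_{\mathbf i}W_{\mathbf i}. \tag{6}$$

Let $\mathcal W$ be the matrix with columns $\operatorname{vec}(W_{\mathbf i})$. It has at most $r^2$ rows. Put $\Sigma=\mathcal W\mathcal W^\top$. The entries of $\Sigma$ are those of $\sum_{\mathbf i}W_{\mathbf i}\times W_{\mathbf i}$. This is a product of the $p-j$ small matrices $\sum_iW_{t,i}\times W_{t,i}$, so $\Sigma$ can be computed in polynomial time.

Let $\mathcal N_j$ consist of the matrices $[A_pW\ \ \Psi_p(\theta)]$ with $\operatorname{vec}(W)=\Sigma^{1/2}x$, where the entries of $x$ are multiples of $1/(4kr)$ in $[-1,1]$. These matrices have at most $d^{k^2}$ rows. This gives the first property and the runtime.

*The maps $\mathcal L_j$.* Let $T$ be $k$-anchored, with unit-column factors $\widehat Y^{(1)},\ldots,\widehat Y^{(q)}$. Fix $j<p$. By Lemma B.1 there is a vector $w^*$ of norm $1/2$ whose inner product with each column of $\widehat Y^{(j+1)}\otimes\cdots\otimes\widehat Y^{(p)}$ is at least $1/(2k)$ in absolute value.

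The polar decomposition gives $\mathcal W=\Sigma^{1/2}U$ with $\|U\|\le1$ and $\mathcal WU^\top=\Sigma^{1/2}$. Choose a grid vector $x$ with $\|x-Uw^*\|_2\le1/(4k)$, and set
$$w_j=w^*+U^\top(x-Uw^*).$$
Then $\|w_j\|_2\le1$ and $\mathcal Ww_j=\Sigma^{1/2}x$. The inner products of $w_j$ with the $k$ columns are at least $1/(4k)$ in absolute value. Let $D_j$ be the diagonal matrix of these inner products, and let $\mathcal L_j=w_j^\top\times I$. Also set $D_p=I$ and $\mathcal L_p=I$.

*The factorization.* Take $Y^{(j)}=\widehat Y^{(j)}D_jD_{j-1}^{-1}$ for $j\le p$, and $Y^{(j)}=\widehat Y^{(j)}$ for $j>p$. This only rescales columns by nonzero numbers, so $T=\Psi_0\beta$ for some $\beta$. Moreover,
$$\Psi_j=\big(\widehat Y^{(j+1)}\otimes\cdots\otimes\widehat Y^{(q)}\big)D_j^{-1},\qquad\text{so}\qquad\mathcal L_j\Psi_j=\Psi_p.$$
Together with (6), this shows that $\mathcal L_j[A_j\ \ \Psi_j]=N(\theta)$ for some $N\in\mathcal N_j$.

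*Faithfulness.* Let $V$ refer to the unit-column factors. Since $\|\mathcal L_j\|\le1$, we have $\Psi_j^\top\Psi_j\succeq\Psi_p^\top\Psi_p\succ0$. Since $V$ is monotone and $T$ is anchored,
$$\det(\Psi_j^\top\Psi_j)\le(4k)^{2k}\,V([q])\le\kappa\,\det(\Psi_p^\top\Psi_p).$$
The generalized eigenvalues of these two Gram matrices are all at least $1$, and their product is at most $\kappa$. So each is at most $\kappa$, and
$$\Psi_p^\top\Psi_p\preceq\Psi_j^\top\Psi_j\preceq\kappa\,\Psi_p^\top\Psi_p.$$
Thus $\Psi_j$ has full column rank and $N(\theta)$ is $\kappa$-faithful. ∎

## D. Proof of Lemma 4.6

**Accepted pairs give good solutions.** Let $(\theta,\lambda)$ be accepted, and use the witnesses as $Y^{(1)},\ldots,Y^{(p)}$ and $\beta$. The maps $\mathcal T_{j,Y}$ preserve the Loewner order. So (start), (step) and (3) give $H_j\succeq\Gamma_j$ by downward induction on $j$. By (end) and (3),
$$\|A-\Psi_0\beta\|_F^2\le(1+3\epsilon)\lambda.$$
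For $\lambda<\lambda^*+\delta/2$, this is at most $(1+3\epsilon)\lambda^*+\delta$.

**Anchored solutions are accepted.** Let $T$ be $k$-anchored, with the factorization and the value of $\theta$ from Lemma 4.5. Let $\lambda>\|A-T\|_F^2$. We show that $(\theta,\lambda)$ is accepted.

We add a small ridge term at each level. Define
$$\Delta_p=\eta\lambda I,\qquad\Delta_{j-1}=\sum_iW_{j,i}^\top\Delta_jW_{j,i}+\eta\lambda I.$$
By (2), the sum over $i$ has the same trace as $\Delta_j$. Hence $\operatorname{tr}\Delta_j\le(q+1)r\eta\lambda=\epsilon\lambda$, and
$$\eta\lambda I\preceq\Delta_j\preceq\epsilon\lambda I.$$
Put $\Gamma'_j=\Gamma_j+(\Delta_j\oplus0)$. By (3), $\Gamma'_{j-1}\succeq\mathcal T_{j,Y^{(j)}}(\Gamma'_j)$.

Let $N\in\mathcal N_j$ be faithful, and let $Q=N(\theta)^\top N(\theta)+\lambda J$. Lemma 4.4 gives
$$\eta\,Q\preceq\Gamma'_j\preceq6\kappa\,Q.$$
Since $\Psi_j$ has full column rank and $\lambda>0$, we have $\Gamma'_j\succ0$, and so $Q\succ0$. Also $(1+\eta)^{p+1}\le e^\epsilon\le2$. Therefore the matrix
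$$G=(1+\eta)^{p-j}\,Q^{-1/2}\,\Gamma'_j\,Q^{-1/2}$$
satisfies $\eta I\preceq G\preceq12\kappa I$.

Let $E$ be the result of rounding each entry of $G+\frac{\eta^2}2I$ to the nearest multiple of $\eta^2/(r+k)$. The rounding error has operator norm at most $\eta^2/2$, so
$$G\preceq E\preceq G+\eta^2I\preceq(1+\eta)G.$$
In particular $\|E\|\le13\kappa$, so $(N,E)$ is a vertex. Its matrix satisfies
$$(1+\eta)^{p-j}\,\Gamma'_j\preceq H_j\preceq(1+\eta)^{p-j+1}\,\Gamma'_j.$$

These vertices meet all three conditions.

- For (start), $H_p\succeq\Gamma'_p\succeq\Gamma_p$.
- For (step), $H_{j-1}\succeq(1+\eta)^{p-j+1}\,\mathcal T_{j,Y^{(j)}}(\Gamma'_j)\succeq\mathcal T_{j,Y^{(j)}}(H_j)$.
- For (end), take the $\beta$ with $T=\Psi_0\beta$. The quadratic form is at most $e^\epsilon(\|A-T\|_F^2+\epsilon\lambda)\le e^\epsilon(1+\epsilon)\lambda$, which is at most $(1+3\epsilon)\lambda$ for $\epsilon\le1/3$.

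Hence $\lambda^*\le\|A-T\|_F^2$.

**Runtime.** Here $\mathrm{poly}$ abbreviates $\mathrm{poly}(k,r,d,1/\epsilon)$. Since $\kappa=q^{\mathrm{poly}(k)}$, there are $q^{\mathrm{poly}}$ vertices.

Each (start), (step) or (end) condition involves one or two vertices, and is an existential formula with free variables $(\theta,\lambda)$. To see this, introduce $Q^{1/2}$ as a quantified matrix $ZZ^\top$ whose square is $Q$, and write each inequality $H\succeq H'$ as $H-H'=Z'Z'^\top$. The number of variables, the number of polynomials and their degrees are all $\mathrm{poly}$. Lemma 2.4(2) removes the quantifiers from each condition in time $2^{\mathrm{poly}}$.

Collect all polynomials in the resulting formulas, together with the polynomial $\lambda$. This gives $q^{\mathrm{poly}}$ polynomials of degree $2^{\mathrm{poly}}$ in at most $dk^3+1$ variables. Lemma 2.4(1) lists their sign patterns in time $q^{\mathrm{poly}}$. A sign pattern fixes the truth of every condition, so a path search through the levels decides whether its points are accepted.

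For each accepted pattern, eliminate $\theta$ by Lemma 2.4(2). What remains is a finite union of intervals of $\lambda$, and $\lambda^*$ is the smallest left endpoint over all accepted patterns. Finally, Lemma 2.4(1) finds an accepted point with $\lambda<\lambda^*+\delta/2$. It then finds the witnesses along the path, one condition at a time. The total time is $q^{\mathrm{poly}}$. ∎

## E. Proofs of Theorems 4.7 and 4.8

Assume $\epsilon\le1/3$. We prove the bounds with $1+O(\epsilon)$ and $O(\delta)$, which suffices after rescaling.

**The algorithm.**

1. Compute an $(\epsilon,k)$-surrogate $A'$ for $A$ by Lemma 3.2, with offset $c'$ and TT rank at most $r=O(k/\epsilon^2)$. Use the sketched version for Theorem 4.7 and the exact version for Theorem 4.8.
2. The mode-$j$ fibers of $A'$ lie in a subspace $U_j$ of dimension $d'=\min(d,r^2)$, which is read off from the $j$-th core. Pass to orthonormal coordinates in these subspaces.
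3. For each $h\in[k]$ and each $C\subseteq[q]$ of size $\min(h^2,q)$, move the modes in $C$ to the end. Compute an $(\epsilon,k)$-surrogate $A_C$ for the reordered $A'$ by the exact version of Algorithm 1, and let $c_C$ be its offset. Run Algorithm 2 on $A_C$ with rank $h$, obtaining $\lambda^*_{h,C}$.
4. Let $\mu=\min_{h,C}(\lambda^*_{h,C}+c_C)$. Return the tensor $B$ found for the minimizing pair, in the original coordinates.

**Runtime.** Fixing the indices in $C$ writes $A'$ as a sum of $d'^{|C|}$ tensors, each of TT rank at most $r$ in the new order. So the reordered $A'$ is an explicit tensor train of rank at most $r\,d'^{k^2}$, which does not depend on $q$. There are at most $kq^{k^2}$ pairs $(h,C)$. By Lemmas 3.2 and 4.6, Step 3 takes time $q^{\mathrm{poly}(k/\epsilon)}$. The other steps give the first term of the runtime.

**Correctness.** Let $T$ have CP rank at most $k$. Projecting its factors onto the subspaces $U_j$ gives a tensor $T'$ of CP rank at most $k$ with $\|A'-T'\|_F\le\|A'-T\|_F$.

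A shortest decomposition of $T'$ has $h\le k$ linearly independent terms, so its volume $V([q])$ is positive. If $T'=0$, take $h=1$ and coefficient zero. By Theorem 4.1, there is a set $C$ such that $T'$ is $h$-anchored once $C$ is moved to the end. Lemma 4.6 and the two surrogate guarantees give
$$\mu+c'\le\|A_C-T'\|_F^2+c_C+c'\le(1+\epsilon)\big(\|A'-T\|_F^2+c'\big)\le(1+\epsilon)^2\|A-T\|_F^2.$$
Taking the infimum over $T$,
$$\mu+c'\le(1+\epsilon)^2\,\mathrm{OPT}_k(A)^2. \tag{7}$$

For the minimizing pair $(h,C)$, the same guarantees give
$$(1-\epsilon)^2\|A-B\|_F^2\le\|A_C-B\|_F^2+c_C+c'\le(1+3\epsilon)(\mu+c')+\delta. \tag{8}$$
Inequalities (7) and (8) prove (1).

In the deterministic setting we can also compute $c'$. The number $\mu$ does not depend on $\delta$. Letting $\delta\to0$ in (8) and using (7),
$$\mathrm{OPT}_k(A)^2\le\frac{1+3\epsilon}{(1-\epsilon)^2}(\mu+c')\le(1+O(\epsilon))\,\mathrm{OPT}_k(A)^2.$$
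This is the estimate in Theorem 4.8. If it is positive, the choice $\delta=\epsilon(\mu+c')$ gives a purely relative guarantee. ∎

## F. Proofs for Section 5

**Proof of Theorem 5.1.** Perform Steps 1 and 2 of Appendix E, noting that projecting onto the $U_j$ does not increase TT rank. Write $A$ for the compressed tensor. We run Algorithm 2 with $p=q$, no variables $\theta$, and $\Psi_q=[1]$. There are two changes.

*The recursion.* Let $\Psi_j$ have $k_j\le k$ columns, where $k_j$ is part of the vertex. Let the block $i_j=i$ of $\Psi_{j-1}$ be $\Psi_jY_i$ for arbitrary $Y_i\in\mathbb R^{k_j\times k_{j-1}}$. Then (3) holds with $B_i=W_{j,i}\oplus Y_i$, and every $\Psi_0\beta$ has TT rank at most $k$.

Conversely, let $T$ have TT rank at most $k$, and let $\mathcal S_j$ be the row space of $T^{\langle j\rangle}$. If $T=0$, use the row spaces of any rank-one tensor instead. Every block of a vector in $\mathcal S_{j-1}$ lies in $\mathcal S_j$. Hence any bases $\Psi_j$ of these spaces satisfy the recursion, and $T=\Psi_0\beta$ for some $\beta$.

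*The lists.* Take $\kappa=16$ and $\mathcal N_q=\{[A_q\ \ 1]\}$. For $j<q$, put $\Sigma=A_j^\top A_j$. Let $\mathcal N_j$ consist of the matrices $[Z\Sigma^{1/2}\ \ I_{k_j}]$, where $k_j\in[k]$ and the entries of $Z\in\mathbb R^{k_j\times r_j}$ are multiples of $1/(4kr)$ in $[-1,1]$.

To see that one of these is faithful, write $A_j=U\Sigma^{1/2}$ with $\|U\|\le1$ and $U^\top A_j=\Sigma^{1/2}$. Let $O$ be an orthonormal basis of $\mathcal S_j$. Choose a grid matrix $Z$ with $\|Z-\frac12O^\top U\|\le\frac14$, and set
$$\mathcal L=\tfrac12O^\top+\big(Z-\tfrac12O^\top U\big)U^\top.$$
Then $\|\mathcal L\|\le1$ and $\mathcal LA_j=Z\Sigma^{1/2}$. Also $\|\mathcal Lz\|_2\ge\frac14\|z\|_2$ for $z\in\mathcal S_j$. So we can choose the basis $\Psi_j$ with $\mathcal L\Psi_j=I$, and then $[Z\Sigma^{1/2}\ \ I]$ is a $16$-faithful sketch.

Appendix D used only (2), (3), Lemma 4.4, the full column rank of $\Psi_j$, and the existence of faithful sketches in the lists. Its argument therefore gives a tensor train $B$ of rank at most $k$ with
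$$\|A-B\|_F^2\le(1+3\epsilon)\,\mathrm{OPT}_k^{\rm TT}(A)^2+\delta$$
in time $q^{\mathrm{poly}(k/\epsilon)}$. The surrogate property transfers this bound to the original input, as in (7) and (8). ∎

**Proof of Corollary 5.2.** In the notation of Appendix A, $\gamma^2=k/(r+1)$. The right side of (5) is at least $(1-\gamma^2)|A|^2$. Since $(I-F)^2\preceq I-F$,
$$\|A-\widetilde A\|_F^2\le|A|^2\le\frac{\|A-T\|_F^2}{1-\gamma^2}$$
for every $T$ of TT rank at most $k$. ∎

**Proof of Corollary 5.3.** We have
$$\operatorname{tr}(K-K_\Psi)=\min_{Z\in\mathbb R^{n\times k}}\|\Phi-\Psi Z^\top\|_F^2.$$
As a tensor of order $q+1$, the matrix $\Phi$ equals $(X^{(1)}\otimes\cdots\otimes X^{(q)}\otimes I_n)\mathbf 1$. The tensors of this shape with CP rank at most $k$ are exactly the matrices $\Psi Z^\top$. Pad all modes with zeros to a common dimension and apply Theorem 4.7. Deleting the padded coordinates of the output does not increase its error, and its first $q$ factors are the required landmarks. ∎
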